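# A SHARP THRESHOLD FOR LEARNING THE HIDDEN SET LOCALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In group testing (GT) with local feedback, each of $n$ elements sees the answers only to the queries it belongs to, and has to recover a hidden set of at most $k$ elements. Deterministic non-adaptive solutions are the local selectors, whose optimal length is known only up to logarithmic factors. We determine the randomized complexity of the problem, including the leading constant. For $k=n^{\theta+o(1)}$ and every $0<\theta<1$, exactly $(C(\theta)+o(1))k^2\ln n$ queries are necessary and sufficient for all elements to learn the hidden set. The function $C$ is explicit: it is about $1.237(1-\theta)$ for $\theta\le0.26$ and about $3.416\,\theta$ for $\theta\ge0.27$. The lower bound holds for all query designs and all decoders. It rests on a new planting lemma, which controls about $k^2$ correlated failure events although only about $k$ of them can have disjoint supports. We also show that the threshold is unchanged against an adaptive adversary, and that attaining it takes $(1+o(1))\log_2k$ random bits.

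Keywords: group testing, local feedback, local selectors, randomized algorithms, sharp thresholds, lower bounds.

## 1 INTRODUCTION

Group testing, which goes back to Dorfman (1943), asks how to find an unknown set $K$ from the answers to pooled queries. Usually one decoder sees all the answers. For that setting, with queries reporting whether they meet $K$, Coja-Oghlan et al. (2020) found the exact cost of randomized non-adaptive testing. For $k\sim n^\theta$ it is asymptotically $\max\{\theta/\ln^22,\ (1-\theta)/\ln2\}\,k\ln n$.

The paper *Learning the Hidden Set Locally* (cited below as LHSL) replaces the central decoder by $n$ local ones. A query returns the id of a hidden element if it contains exactly one, and only the members of the query receive the answer. LHSL proves that deterministic local selectors need $\Omega(\min\{k^3\log_kn,kn\})$ queries, and constructs selectors of length $k^3\operatorname{polylog}n$. It closes by asking whether randomization helps, whether it helps against an adaptive adversary, and how the number of random bits affects the learning time.

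We answer these questions when $k$ is polynomial in $n$. Our main result is the local counterpart of the threshold of Coja-Oghlan et al.

**Motivation for this work.**

*Order of magnitude vs. sharp threshold.* A union bound shows that $O(k^2\log n)$ random queries suffice. It does not say whether a structured design could do better, or how large the pools should be. The threshold settles both points. In particular, our optimal design puts about $1.8$ hidden elements in a query on average, whereas the classical one puts $\ln2$.

*One decoder vs. many.* Classical GT fails when one hidden element is masked by the others. Local GT fails as soon as one hidden element is masked in the view of another. Failures are therefore indexed by pairs, and a designer may try to correlate them so that they all occur together, and rarely. We prove that this never pays.

**Paper overview.** Section 2 gives the model and the results. Section 3 presents the scheme and Section 4 the matching lower bound. Section 5 contains extensions, and Section 6 discusses earlier work. Two proofs and the open problems are in the Appendix.

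## 2 MODEL, PROBLEM, CONTRIBUTION AND PRELIMINARIES

Fix $\theta\in(0,1)$ and let $k=n^{\theta+o(1)}$, with $n\to\infty$. The hidden set is any $K\subseteq[n]$ with $|K|\le k$. A query $Q\subseteq[n]$ returns $x$ if $Q\cap K=\{x\}$, and *null* otherwise. The *view* of an element is the list of answers to the queries containing it.

**Local learning.** A *scheme* of length $m$ samples a public sequence of $m$ queries, together with a decoder for each element that maps its view to a set. The scheme has *error* at most $\delta$ if, for every $K$, with probability at least $1-\delta$ all $n$ elements output $K$.

**Relation to local selectors.** A sequence has the *LocS property* for $K$ if for all $x\in K$ and $y\notin K$ some query $Q\ni y$ satisfies $Q\cap K=\{x\}$. An $(n,k)$-LocS has this property for all sets of size $k$.

The property lets every element learn $K$. A non-hidden element sees all hidden ids. A hidden element $x$ recognizes the non-hidden ones as the other members of the queries that return $x$.

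Conversely, a sequence with error zero is an $(n,k-1)$-LocS, because $x\in K$ must tell $K$ from $K\cup\{y\}$. Our problem is thus the bounded-error version of local selection.

**Our technical contribution.** Let $h$ be the binary entropy in nats, and put
$$c(\nu)=-\ln(1-e^{-\nu}),\qquad \alpha(\nu)=\nu\,h(e^{-\nu}),\qquad \gamma(\nu)=\nu^2c(\nu),$$
with $\alpha(0)=\gamma(0)=0$. Define
$$C(\theta)=\min_{\nu>0}\ \max\left\{\frac{1-\theta}{\alpha(\nu)},\ \frac{2\theta}{\gamma(\nu)}\right\}.$$

**Main Theorem.** *For all fixed $\theta\in(0,1)$ and $\delta\in(0,1/2)$, the minimum length of a scheme with error at most $\delta$ is $(C(\theta)+o(1))\,k^2\ln n$.*

This combines Theorems 3.1 and 4.1. Numerically, $\alpha^*=\max\alpha\approx0.8084$ is attained at $\nu\approx1.72$, and $\gamma^*=\max\gamma\approx0.5855$ at $\nu\approx1.83$. One finds $C(\theta)=(1-\theta)/\alpha^*$ for $\theta\le0.26$ and $C(\theta)=2\theta/\gamma^*$ for $\theta\ge0.27$.

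Section 5 adds four results.

- The order $k^2\log n$ is necessary even if only the non-hidden elements must learn.
- An adaptive adversary does not change the threshold.
- With $b\le\log_2k$ random bits, the optimal length is $\min\{k^3/2^b,n^2\}$ up to polylogarithmic factors.
- For $\theta\ge1/3$, the threshold is attained with polynomial-time decoding.

**A note on the classical lower-bound method.** The known converse for classical GT estimates the probability that one element is masked, and then finds many elements whose queries involve disjoint parts of the universe. A useful query covers about a $1/k$ fraction of the universe, so this yields only about $k$ independent trials. It would give $\theta$ in place of $2\theta$ in the formula for $C$.

Nor can the dependence among the $k^2$ pairs be ignored. If every query is a union of two buckets of a partition, one collision in a bucket affects about $k$ pairs at once.

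**Preliminaries and notation.** We write $L=\ln k$, and "whp" means with probability $1-o(1)$. The following lemma is proved in Appendix A.1.

**Lemma 1.**

(a) *For any $\nu_1,\dots,\nu_m\ge0$ there is $\nu\in[3/2,2]$ with $\sum_i\alpha(\nu_i)\le m\alpha(\nu)$ and $\sum_i\gamma(\nu_i)\le m\gamma(\nu)$.*

(b) *For $\nu\in[3/2,2]$ we have $-\ln(1-(1+\nu)e^{-\nu})\ge c(\nu)+h(e^{-\nu})/\nu$.*

(c) *For $\nu>0$ and $s\in[0,1]$ we have $e^{-\nu(1-s)}h(e^{-\nu s})\ge s\,h(e^{-\nu})$.*

Let $\lambda$ be a measure on a finite set $\mathcal N$, and write $\lambda(g)=\sum_z\lambda(z)g(z)$. Let $P_0$ be the law of the Poisson process, over the time interval $[0,1]$, in which $z$ arrives at rate $\lambda(z)$.

A *boost* is a bounded function $f_t(z)\ge0$ determined by the arrivals before time $t$. In the boosted process, $z$ arrives at rate $(1+f_t(z))\lambda(z)$. It can be coupled to contain the unboosted process. We use three standard facts (Brémaud, 1981), in which $\psi(a)=(1+a)\ln(1+a)-a\le a^2$.

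**(F1)** Up to time $t$, the boosted process has the following density with respect to $P_0$:
$$\Lambda(t)=\exp\Big(-\int_0^t\lambda(f_s)\,ds\Big)\prod_{\text{arrivals }(s,z),\ s\le t}(1+f_s(z)).$$
Its Kullback–Leibler divergence from $P_0$ is $\mathbb E\int_0^1\lambda(\psi(f_s))\,ds$.

**(F2)** Draw $\omega$ from a finite distribution $\sigma$ and use a boost $f_\omega$ with density $\Lambda_\omega$. The mixture has density $Z=\sum_\omega\sigma(\omega)\Lambda_\omega$. The posterior is $\pi_t(\omega)=\sigma(\omega)\Lambda_\omega(t)/Z(t)$, and the mixture is the process with boost $\sum_\omega\pi_{t-}(\omega)f_{\omega,t}$.

**(F3)** Let $G_t$ have derivative $d_t$ between arrivals and jump by $J_t(z)$ when $z$ arrives, where $d$ and $J$ are bounded and determined by the past. Under the boost $f$, for every $\rho>0$, the following variable has mean 1:
$$\exp\left(\rho\left[G_t-G_0-\int_0^t\Big(d_s+\lambda\Big((1+f_s)\frac{e^{\rho J_s}-1}{\rho}\Big)\Big)ds\right]\right).$$

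## 3 RANDOMIZED LOCAL LEARNING

Fix $\varepsilon\in(0,1)$. The scheme consists of independent random copies of an affine plane.

1. Let $\nu$ attain the minimum defining $C(\theta)$. By Lemma 1(a) we may take $\nu\in[3/2,2]$. Put $u=e^{-\nu}$ and $r=\lceil5/\theta\rceil$. Let $q$ be the least prime that is at least $k/\nu$, and let
$$\Delta=\left\lceil(1+\varepsilon)\max\left\{\frac{\nu\ln(n/k)}{h(u)},\ \frac{2\ln k}{c(\nu)}\right\}\right\rceil.$$

2. For each *layer* $j\le\Delta$, choose a uniformly random map $\phi_j:[n]\to\mathbb F_q^2$. The queries of the layer are the preimages of the $q^2+q$ lines.

3. An element $y$ that sees its own id outputs a smallest set that would produce its view.

4. Any other element $y$ collects the set $K_0$ of ids it has seen. It calls one of its queries *anomalous* if the query contains exactly one element of $K_0$ and returned null. It outputs $K_0$ together with every $z\ne y$ that lies in an anomalous query in at least $r^2$ layers.

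**Theorem 3.1.** *The scheme has length $(1+\varepsilon+o(1))C(\theta)k^2\ln n$ and error $n^{-\Omega(1)}$.*

*Proof.* The length is $\Delta(q^2+q)$, and $q=(1+o(1))k/\nu$.

Fix $K$ and $y$. Call the $q+1$ lines through $\phi_j(y)$ the *rays* of layer $j$. They are the queries of $y$. Every other element independently lands on $\phi_j(y)$ with probability $q^{-2}$, and otherwise on exactly one uniformly random ray.

*Non-hidden elements.* Let $y\notin K$ and $U=K\setminus K_0$. We need three properties.

(i) No three elements share a line in $r$ or more layers. This fails with probability at most $n^3(2\Delta/q)^r\le n^{-1}$.

(ii) $|U|<r$. In one layer, $r$ given hidden elements all remain unseen with probability at most $(1-u)^r+o(1)$. So this fails with probability at most $k^r((1-u)^r+o(1))^\Delta\le k^{-r}\le n^{-4}$.

(iii) In at least $2r^2$ layers, a given $x\in K$ lies on a ray with at most one other hidden element. One layer has this property with probability at least $(1+\nu)u-o(1)$. By Lemma 1(b),
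$$-\Delta\ln(1-(1+\nu)u)\ge(1+\varepsilon)\big(2\ln k+\ln(n/k)\big)=(1+\varepsilon)\ln(nk).$$
So this fails with probability at most $(nk)^{-1-\varepsilon/2}$.

Thus (i)–(iii) hold for all $x$ and $y$ with probability $1-n^{-\Omega(1)}$.

Every anomalous query contains an element of $U$. By (i) and (ii), a non-hidden $z\ne y$ lies in such queries in fewer than $r^2$ layers, so it is not output.

If $x\in U$, each ray from (iii) contains exactly one other hidden element. That element belongs to $U$ in fewer than $r^2$ layers, and in the remaining layers the ray is anomalous. So $x$ is output, and $y$ outputs $K$.

*Hidden elements.* Let $y\in K$. Call a ray *free* if it avoids $K\setminus\{y\}$. Free rays return $y$ and all other rays return null. We must show that some ray is free, and that no other set $K'\ni y$ with $|K'|\le|K|$ has the same free rays.

We may assume $|K|=k$. Indeed, if $K\subseteq K^+$, a competitor $K'$ of $K$ gives a competitor $K'\cup(K^+\setminus K)$ of $K^+$.

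We choose small constants $\xi,\eta,\zeta>0$, in this order. A layer is *clean* if no element of $K\setminus\{y\}$ lands on $\phi_j(y)$ and there are $(u\pm\zeta)q$ free rays. Given the first condition, the number of rays avoiding a fixed subset of $K\setminus\{y\}$ is within $\zeta q/2$ of its mean with probability $1-e^{-\Omega(k)}$, by McDiarmid's inequality. We need three more properties.

(iv) Fewer than $r$ layers are not clean. Each layer is unclean with probability $O(1/k)$, so this fails with probability at most $n^{-4}$.

(v) A given $x\in K\setminus\{y\}$ is the only element of $K\setminus\{y\}$ on its ray in at least $\xi\Delta$ clean layers. It is alone in one layer with probability $u+o(1)$. For small $\xi$, the Chernoff bound shows that it is alone in fewer than $\xi\Delta+r$ layers with probability at most $k^{-2-\varepsilon}$.

(vi) For every $S\subseteq K\setminus\{y\}$, in all but $\sqrt\Delta$ clean layers, the number of rays avoiding $K\setminus(S\cup\{y\})$ is $(e^{-\nu(1-|S|/k)}\pm\zeta)q$. This fails with probability at most $2^{k+\Delta}e^{-\Omega(k\sqrt\Delta)}$.

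Thus (iv)–(vi) hold for all $x,y\in K$ with probability $1-n^{-\Omega(1)}$. Fix such positions of the hidden elements. By (iv), some ray is free.

A competitor has the form $(K\setminus S)\cup S'$, where $S\subseteq K\setminus\{y\}$, $S'\cap K=\emptyset$, and $|S'|\le|S|=d\ge1$. No element of $S'$ may land on $\phi_j(y)$ in a clean layer.

Suppose first that $d\le\eta k$. By (v), the set $S'$ must hit $\xi d\Delta$ prescribed rays in clean layers, at most $d$ per layer. For small $\eta$, this has probability at most
$$2^{d\Delta}(d/q)^{\xi d\Delta}\le n^{-3d}.$$
There are at most $(kn)^d$ pairs $(S,S')$. Summing over $d$ and $y$ gives $O(k^2/n^2)$.

Now suppose that $s=d/k>\eta$. In a clean layer satisfying (vi), let $F_S$ be the set of rays avoiding $K\setminus(S\cup\{y\})$, and let $F\subseteq F_S$ be the set of free rays. The rays of $F_S$ avoided by $S'$ must be exactly those of $F$. By symmetry, this has probability at most $\binom{|F_S|}{|F|}^{-1}$. For small $\zeta$, Stirling's formula and Lemma 1(c) give
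$$\ln\binom{|F_S|}{|F|}\ge(1-\varepsilon/5)\,q\,e^{-\nu(1-s)}h(e^{-\nu s})\ge(1-\varepsilon/4)\,\frac{d\,h(u)}{\nu}.$$
There are $(1-o(1))\Delta$ such layers, so the probability is at most $\exp(-(1+\varepsilon/3)d\ln(n/k))$. There are at most $\exp(d\ln(n/k)+O(k))$ pairs $(S,S')$, and a union bound finishes the proof. $\square$

## 4 THE MATCHING LOWER BOUND

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/3)$. Every scheme of length $m\le(1-3\varepsilon)C(\theta)k^2\ln n$ has error at least $1/2-o(1)$.*

**A hard distribution.** Put $k_0=\lfloor k/L\rfloor$ and $k'=k-3k_0$. Let $\lambda$ give mass $k'/n$ to each element of $[n]$. Sample the following independently:

- tuples $A=(x_1,\dots,x_{k_0})$ and $B=(y_1,\dots,y_{k_0})$ of independent uniform elements;
- the set $X$ of elements that arrive in the Poisson process $P_0$.

Let $\mathcal D$ be the law of $K=A\cup B\cup X$. Since $|K|\le k$ whp, it suffices to bound the error under $\mathcal D$ of a fixed sequence $Q_1,\dots,Q_m$ with fixed decoders. Note that $m=O(k^2L)$. All estimates below are uniform over such sequences.

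**Trimming the queries.** For a set $T$ of mass $\nu\ge\ln^2L$,
$$\Pr[\,|X\cap T|\le1\,]\le(1+2\nu)e^{-\nu}\le e^{-\nu/2}.\tag{1}$$
Call a query *huge* if its mass exceeds $L^2$. By (1), whp all huge queries return null.

Let $M$ be the set of elements that lie in more than $kL^4$ non-huge queries. Double counting gives $|M|=O(n/L)$. For each non-huge query, put $T_i=Q_i\setminus M$ and $\nu_i=\lambda(T_i)$. These sets are always counted with multiplicity.

The first obstacle to learning is a shortage of information.

**Lemma 4.2.** *If $\sum_i\alpha(\nu_i)\le(1-\varepsilon)k^2\ln(n/k)$, then the error under $\mathcal D$ is $1-o(1)$.*

*Proof.* Let $I=k\ln(n/k)$. For nonempty $T_i$, put $w_i=\nu_i$ if $X\cap T_i=\emptyset$, and $w_i=c(\nu_i)$ otherwise. Then $\mathbb Ew_i=h(e^{-\nu_i})$. Put $w(y)=\sum_{T_i\ni y}w_i$.

The average of $w(y)$ over $y\in[n]$ is $\bar w=\sum_i\nu_iw_i/k'$, whose mean is at most $(1-\varepsilon+o(1))I$. Elements belong to $X$ independently, each with probability at most $k/n$, and each changes $\bar w$ by $O(L^8)$. By the Efron–Stein inequality, $\operatorname{Var}\bar w=O(kL^{16})$.

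So whp $\bar w\le(1-\varepsilon/2)I$, and then at least $\varepsilon n/4$ elements have $w(y)\le(1-\varepsilon/4)I$. Hence whp all of the following hold:

- $B$ contains such an element $y$ outside $M\cup X$;
- all huge queries return null;
- $|X\setminus M|\ge(1-o(1))k$.

Condition on $A$, $B$ and $X\cap M$. On the event above, the view of $y$ is determined by which of the sets $T_i\ni y$ meet $X$. The numbers $e^{-w(y)}$ sum to 1 over all such patterns, so at most $e^{(1-\varepsilon/4)I}$ patterns qualify.

A correct output determines $X$ outside $A\cup B$. Therefore at most $k_04^{k_0}e^{(1-\varepsilon/4)I}$ values of $X\setminus M$ lead to success on this event. Each has probability at most $(k/n)^{(1-o(1))k}=e^{-(1-o(1))I}$, so the success probability is $o(1)$. $\square$

The second obstacle is a pair of hidden elements whose common queries all contain a third one. We will choose the pair first, force this event, and show that the forcing is statistically invisible.

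**Planting.** Let $(\mathcal N,\lambda)$ be any finite measure space with $\lambda(\mathcal N)\le k$. A *candidate* $\omega$ has a list $\mathcal T_\omega$ of at most $2L^{1.1}$ sets $T\subseteq\mathcal N$, each of mass $\nu_T\in[1/(2L),L]$. Their union is denoted $V_\omega$. A set is *alive* until one of its elements arrives. For $t\le t_1=1-L^{-2}$, put
$$a_T(t)=\frac1{e^{\nu_T(1-t)}-1},\qquad f_{\omega,t}(z)=\sum_{T\in\mathcal T_\omega\text{ alive},\ z\in T}a_T(t).$$
Put $f_{\omega,t}=0$ for $t>t_1$, and let $P_\omega$ be the law of the process with this boost. We have $a_T\le2L^3$ and $f_\omega\le L^5$.

An alive set is hit at rate at least $\nu_T(1+a_T(t))\ge1/(1-t)$, so it survives until $t_1$ with probability at most $L^{-2}$. Consequently,
$$\text{under }P_\omega\text{, whp every set of }\mathcal T_\omega\text{ is hit.}\tag{2}$$

**Lemma 4.3 (Planting lemma).** *Let $\sigma$ be a distribution on finitely many candidates. Call a pair $(z,z')$ heavy if $\sigma\{\omega:z,z'\in V_\omega\}>k^{-2+\varepsilon/4}$. Suppose that the listed sets have weights $\kappa_T\in[1/2,1]$ such that:*

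- (H1) *$\sigma\{\omega:z\in V_\omega\}\le k^{-1+\varepsilon/4}$ for every $z$;*
- (H2) *the heavy pairs in each $T\times T$ have $(\lambda\times\lambda)$-measure at most $\kappa_T^2\nu_T^2$;*
- (H3) *$\sum_{T\in\mathcal T_\omega}\kappa_Tc(\nu_T)\le(1-\varepsilon)L$ for every $\omega$.*

*Then $\sum_\omega\sigma(\omega)P_\omega$ is within total variation distance $o(1)$ of $P_0$. The bound depends only on $k$ and $\varepsilon$.*

The proof is given in Appendix A.2. Without heavy pairs one can take $\kappa_T=1/2$, and so plant an event of probability about $k^{-2}$. Heavy pairs raise the weights. The next proof shows that they also waste enough of the designer's queries to pay for this increase.

**Lemma 4.4.** *If $\sum_i\gamma(\nu_i)\le(2-5\varepsilon)k^2L$, then the error under $\mathcal D$ is at least $1/2-o(1)$.*

*Proof.* **Step 1: regular pairs.** Call $T_i$ *tiny* if $\nu_i<1/L$, *large* if $\nu_i>\ln^2L$, and *medium* otherwise. For $\omega=(x,y)\in[n]^2$, let $\mathcal T_\omega$ list the medium sets containing both $x$ and $y$. Call $\omega$ *regular* if $x\ne y$, both lie outside $M$, and:

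- no tiny set contains both;
- $|\mathcal T_\omega|\le L^{1.1}$;
- the sum of $e^{-\nu_i/2}$ over the large sets containing both is at most $1/L$.

A uniform pair lies in $T_i$ with probability $(\nu_i/k')^2$. So the expected number of tiny sets containing it is $O(1/L)$, the expected size of $\mathcal T_\omega$ is $O(L\ln^4L)$, and the expected sum is $O(L^5e^{-(\ln^2L)/2})$. By Markov's inequality, a $1-o(1)$ fraction of pairs is regular. For the other pairs we set $V_\omega=\emptyset$. Then $\lambda(V_\omega)\le L^2$ always.

**Step 2: good pairs.** Call $(z,z')$ *crowded* if $\Pr[z,z'\in V_\omega]>L^5/k^2$ for a uniform $\omega\in[n]^2$. The average of this probability over $(z,z')$ is at most $(L^2/k')^2$. Hence only an $O(1/L)$ fraction of all pairs is crowded.

Let $\beta_T$ be the fraction of crowded pairs in $T\times T$; it need not be small. For uncrowded $\omega$, define
$$W(\omega)=\sum_{T\in\mathcal T_\omega}\frac{c(\nu_T)}{1-\beta_T}.$$
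A uniform pair is uncrowded and lies in $T$ with probability $(1-\beta_T)(\nu_T/k')^2$. Therefore
$$\mathbb E\big[W(\omega)\mathbf 1\{\omega\text{ uncrowded}\}\big]\le\sum_i\gamma(\nu_i)/k'^2\le(2-5\varepsilon+o(1))L.$$
Call $\omega$ *good* if it is regular, uncrowded, and $W(\omega)\le(2-2\varepsilon)L$. By Markov's inequality, at least an $\varepsilon$ fraction of all pairs is good.

Put $\kappa_T=\min\{1,1/(2-2\beta_T)\}$. Every good pair then satisfies (H3). Since $(1-\beta)^{-2}\ge1+2\beta+3\beta^2\ge4\beta+2/3$, we also have
$$\kappa_T^2\ge\min\{1,\ \beta_T+1/6\}.\tag{3}$$

**Step 3: the pairs in $A\times B$.** We identify an index pair $(i,j)$ with the candidate $(x_i,y_j)$. Let $N$ be the number of good index pairs. Then $\mathbb EN\ge\varepsilon k_0^2$ and $\operatorname{Var}N\le2k_0^3$, so $\mathbb E|N/\mathbb EN-1|=o(1)$.

Let $N(z)$ count the index pairs with $z\in V_{(x_i,y_j)}$, and let $N(z,z')$ count those with $z,z'\in V_{(x_i,y_j)}$.

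Split the index pairs into $k_0$ perfect matchings. Each $z$ lies in at most $kL^4$ medium sets. So one matching contributes to $N(z)$ a binomial variable of mean at most $k_0\cdot kL^4(\ln^2L/k')^2\le L^4$. This variable exceeds $L^5$ with probability at most $2^{-L^5}$. Thus whp $N(z)\le k_0L^5$ for all $z$.

Call $(i,j)$ *spoiled* if, for some medium $T$ containing $x_i$ and $y_j$, more than a sixth of the pairs in $T\times T$ are uncrowded and have $N(z,z')>k^{\varepsilon/5}$. Fix $T$ and an uncrowded pair $(z,z')$. Separating the index pairs that share two, one or no coordinates with $(i,j)$, we get
$$\mathbb E[N(z,z')\mid x_i,y_j\in T]\le1+2k_0\cdot\frac{k'}{\nu_T}\cdot\frac{L^5}{k^2}+k_0^2\cdot\frac{L^5}{k^2}=O(L^5).$$
Apply Markov's inequality twice, and sum over $T$ with weights $(\nu_T/k')^2$. This shows that $(i,j)$ is spoiled with probability at most $L^{O(1)}k^{-\varepsilon/5}$. So whp only $o(k_0^2)$ index pairs are spoiled.

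For such typical $(A,B)$, let $\sigma$ be uniform on the good unspoiled index pairs, of which there are at least $\varepsilon k_0^2/2$. The bound on $N(z)$ gives (H1). A pair with $N(z,z')\le k^{\varepsilon/5}$ is not heavy, so (3) gives (H2).

Lemma 4.3 therefore applies. Putting the spoiled pairs back changes the mixture by $o(1)$. Hence the average of $P_\omega$ over all good index pairs is within $o(1)$ of $P_0$.

**Step 4: two indistinguishable hidden sets.** Consider the following experiment. Choose $(i,j)$ uniformly, and let $(x_i,y_j)=(x,y)$ be a uniform good pair. Choose the other entries of $A$ and $B$ independently and uniformly. Draw $X$ from $P_{(x,y)}$. Let $A'$ be $A$ without its $i$th entry, and put
$$K^+=A\cup B\cup X,\qquad K^-=A'\cup B\cup X.$$

The law of $(A,B)$ has density $N/\mathbb EN$ with respect to the original one. Given $(A,B)$, the pair $(i,j)$ is uniform among the good index pairs. By Step 3, the triple $(A,B,X)$ is within $o(1)$ of its original law. In particular, $K^+$ is within $o(1)$ of $\mathcal D$.

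The tuple $A'$ is uniform and independent of $(B,X)$. So, up to $o(1)$, the set $K^-$ consists of $2k_0-1+\mathrm{Poisson}(k')$ uniform samples. Shifting a $\mathrm{Poisson}(k')$ variable by one changes its law by $o(1)$. Hence $K^-$ is also within $o(1)$ of $\mathcal D$.

Each element arrives at rate at most $(1+L^5)k/n=o(1)$. So whp $x,y\notin X$ and $x\notin K^-$, which gives $K^+\ne K^-$.

Whp every query containing both $x$ and $y$ meets $X$. For medium sets this is (2). For large sets it follows from (1) and regularity, and for huge queries from (1). Such a query contains $y$ and another hidden element, so it returns null under both $K^+$ and $K^-$. Every other query of $y$ has the same intersection with the two sets.

Thus whp $y$ has the same view under two different hidden sets, and it errs on at least one of them. Twice the error under $\mathcal D$ is therefore at least $1-o(1)$. $\square$

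*Proof of Theorem 4.1.* Take $\nu$ from Lemma 1(a). By the definition of $C(\theta)$, either $C(\theta)\alpha(\nu)\le1-\theta$ or $C(\theta)\gamma(\nu)\le2\theta$. For large $n$, Lemma 4.2 applies in the first case and Lemma 4.4 in the second. $\square$

## 5 EXTENSIONS

Throughout this section the error $\delta\in(0,1/2)$ is fixed.

### 5.1 LEARNING BY NON-HIDDEN ELEMENTS ONLY

LHSL states its goal for the non-hidden elements. This weaker goal has the same order of complexity.

**Theorem 5.1.** *If only the non-hidden elements must output $K$, the minimum length is $\Theta(k^2\log n)$. It is at least $(1/(4\gamma^*)-o(1))k^2\ln k$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, run the proof of Lemma 4.4 with hidden set $A\cup X$. The tuple $B$ is still sampled, but it is not hidden.

Give each arrival one of two colors uniformly at random. Apply Lemma 4.3 on $[n]\times\{1,2\}$, replacing each $T$ by its two colored copies of mass $\nu_T/2$. Conditions (H1) and (H2) are unaffected. In $W$, the term $c(\nu_T)$ becomes $2c(\nu_T/2)$. Since $2\nu^2c(\nu/2)\le8\gamma^*$, Steps 1–3 apply whenever $8\gamma^*m\le(2-5\varepsilon)k^2L$.

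In Step 4, some element of $V_\omega$ arrives twice with probability at most $L^{O(1)}k/n=o(1)$. By (1) and (2), whp every query containing $x$ and $y$ then contains two distinct elements of $X$. Also, whp $y\notin A\cup X$. So the non-hidden element $y$ cannot tell $A\cup X$ from $A'\cup X$. $\square$

### 5.2 ADAPTIVE ADVERSARY

Following LHSL, let the adversary see the queries one at a time. It may replace the hidden set at any moment by another set that is consistent with all answers so far.

**Theorem 5.2.** *The Main Theorem holds unchanged against this adversary.*

*Proof.* The lower bound is inherited. For the upper bound, start with the selector of Kautz & Singleton (1964). It has length $O(k^2\log_k^2n)=O(k^2)$, and it selects every element of every set of size at most $k$. After this prefix, the only consistent hidden set is the set of returned ids. That set is fixed before any random query is shown, so we may append the scheme of Section 3. $\square$

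### 5.3 THE AMOUNT OF RANDOMNESS

A scheme with $b$ random bits is uniform over $R=2^b$ deterministic schemes.

**Theorem 5.3.** *The length in Theorem 3.1 can be achieved with $\log_2k+O(1)$ random bits. For $0\le b\le\log_2k$, the minimum length lies between $\min\{k^3/2^b,n^2\}/L^5$ and $O(\min\{k^3L/2^b,n^2\})$. In particular, length $O(k^2\log n)$ requires $\log_2k-O(\log\log k)$ bits.*

*Proof.* Sample $R$ sequences from a scheme with error $p$. For a fixed $K$, more than $\delta R$ of them fail with probability at most $2^Rp^{\delta R}$. If this is at most $n^{-2k}$, some sample works for all $K$. For $p=n^{-\Omega(1)}$ it suffices to take $R=O(k)$.

For $R\le k$, use the design of Section 3 with $\Delta=\lceil60k\ln n/(\delta R)\rceil$ layers. The LocS property fails with probability $p\le nk\,e^{-\Delta/10}\le e^{-\Delta/20}$, which is again small enough. Querying all pairs gives the bound $n^2$.

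Conversely, suppose that $m\le\min\{k^3/R,n^2\}/L^5$. A random set of density $k/(4n)$ shows that some set $S$ of size at most $k/2$ meets every query of size above $nL^2/k$, in all $R$ sequences.

Choose $x$ and $y$ uniformly. The expected number of the remaining queries that contain both is at most $RmL^4/k^2\le k/L$. The expected fraction of sequences that have $\{x,y\}$ itself as a query, with $x\ne y$, is at most $2m/n^2=o(1)$. Fix distinct $x,y\notin S$ for which these two quantities are at most $k/4$ and $o(1)$, respectively.

Add to $S$ a third element from each of those queries other than $\{x,y\}$. For a $1-o(1)$ fraction of the sequences, $y$ has the same view under $S\cup\{y\}$ and $S\cup\{x,y\}$. So the error is at least $1/2-o(1)$. $\square$

### 5.4 EFFICIENT DECODING

Only step 3 of the scheme is expensive. For $\theta\ge1/3$ it can be replaced by the DD rule of Aldridge et al. (2014). Call $z\ne y$ a *suspect* if it lies on no free ray. The element $y$ outputs itself and every suspect that is the only suspect on some ray.

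Every element that is output is hidden. Success for $K$ implies success for its subsets, so let $|K|=k$ and condition on (iv) and (v). Fix $x\in K\setminus\{y\}$. For small $\zeta$, a non-hidden element is a suspect lying on one of the rays of $x$ from (v) with probability at most
$$(\Delta/q)(1-u+2\zeta)^{\Delta-r-1}\le k^{-3-\varepsilon}.$$
These events are independent and $n\le k^{3+o(1)}$. So, except with superpolynomially small probability, there are fewer than $\sqrt\Delta$ such elements. By (i), they occupy fewer than $r\sqrt\Delta<\xi\Delta$ of these rays. Hence $x$ is output.

## 6 RELATED WORK

Local selectors appear as witnessed strong selectors in Jurdzinski et al. (2018), and LHSL brought them into GT. An $(n,k)$-LocS is a $(2,k-1)$-cover-free family. For such families, lower bounds were proved by Stinson et al. (2000) and Abdi & Bshouty (2015). The latter already covers the case $b=0$ of Theorem 5.3. Bshouty (2014) gave explicit constructions of length $O(k^3\log n)$.

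The closest bounded-error notion is the almost cover-free $(s,2)$-code of D'yachkov et al. (2014). For fixed $s$, they place its optimal length between order $s\log n$ and order $s^2\log n$. We know of no earlier matching bounds for randomized local learning.

The two-regime analysis of hidden elements in Section 3 follows Coja-Oghlan et al. (2019). Random copies of finite planes were used by Alon et al. (2004) to learn a hidden matching. Lower bounds through masked elements were developed by Mézard & Toninelli (2011), Aldridge (2019) and Coja-Oghlan et al. (2020). Our trimming step is taken from the last of these papers.

Comparing a planted law with the true one is a familiar technique, cf. Achlioptas & Coja-Oghlan (2008) and the proof of the spread lemma by Mossel et al. (2022). For a single set, our boost is the Doob transform that conditions the set to be hit. To our knowledge, Lemma 4.3 and the charging argument of Lemma 4.4 are new.

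## A APPENDIX

### A.1 PROOF OF LEMMA 1

Write $u=e^{-\nu}$, $a=u/(1-u)$ and $c=c(\nu)$. Then $u\le c\le a\le1/\nu$ and $h(u)=\nu u+(1-u)c\le(\nu+1)u$.

(a) We have
$$\gamma'=\nu(2c-\nu a),\qquad\alpha'=\nu u(1-\nu+c)+(1-u)c.$$
On $(0,1]$ both are positive, since $\nu a\le1.6u$ there. On $[2,\infty)$ we have $\gamma'\le0$ and $\alpha'\le u(2+\nu-\nu^2)\le0$. On $[1,2]$ we have $\nu^2a\le1$ and $c\le\nu$, so
$$\gamma''\le a(2-4\nu+\nu^2+\nu^2a)\le0,\qquad\alpha''=u[(\nu-2)(\nu-c)-\nu(1+a)]\le0.$$
Direct evaluation gives $\alpha'(3/2)>0.1$ and $\gamma'(3/2)>0.1$.

So both functions increase on $(0,3/2]$, are concave on $[3/2,2]$, and decrease afterwards. Move each $\nu_i$ to the nearest point of $[3/2,2]$ and apply Jensen's inequality.

(b) The left side equals $c-\ln(1-\nu a)\ge c+\nu a$. For $\nu\ge3/2$ we have $\nu a\ge1.9u\ge(1+1/\nu)u\ge h(u)/\nu$.

(c) The function $t\mapsto e^th(e^{-t})$ vanishes at 0. Its derivative $e^tc(t)=\sum_{i\ge1}e^{-(i-1)t}/i$ is decreasing, so the function is concave. Compare its values at $\nu s$ and $\nu$. $\square$

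### A.2 PROOF OF LEMMA 4.3

We show that an observer of the arrivals cannot locate a typical point of $V_\omega$. The arrivals carry less than $2L$ nats about $\omega$, and locating a point requires about $L$ nats about that point.

There are two cases. If nearly $L$ nats concern $\omega$ given the point, too little remains for the point itself. Otherwise, information about the point comes essentially from heavy pairs only, and (H2) and (H3) keep it below $L$.

Put $c_T(t)=\ln(1+a_T(t))$. Then $c_T(0)=c(\nu_T)$ and $c_T'=\nu_Ta_T$. All times below are at most $t_1$.

**Step 1: the total information.** By (F1), the quantity
$$\ln\Lambda_\omega(t)+\sum_{T\in\mathcal T_\omega\text{ alive}}c_T(t)$$
is constant between arrivals. It does not increase at an arrival, because $1+\sum a_T\le\prod(1+a_T)$. By (H3) and $\kappa_T\ge1/2$,
$$\Lambda_\omega(t)\le k^{2-2\varepsilon}.\tag{4}$$

**Step 2: reduction to one point.** Draw $\omega$ from $\sigma$ and the arrivals from $P_\omega$. Let $Z$ and $\pi_t$ be as in (F2), and put $p_t(z)=\pi_t\{\omega:z\in V_\omega\}$. The boost of the mixture is at most $L^5p_{t-}$. By (F1) and Pinsker's inequality, it suffices to prove that, uniformly in $t$,
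$$\mathbb E\,\lambda(p_t^2)=\mathbb E\sum_{z\in V_\omega}\lambda(z)p_t(z)=o(L^{-10}).\tag{5}$$
The first equality holds because $p_t(z)$ is a posterior probability.

Let $Z^z(t)$ be the average of $\Lambda_\omega(t)$ under $\sigma(\,\cdot\mid z\in V_\omega)$. Then $p_t(z)=p_0(z)Z^z(t)/Z(t)$.

**Claim.** *If $p_0(z)\ge k^{-1-\varepsilon/4}$, then $\Pr[Z^z(t)>k^{1-\varepsilon/2}\mid z\in V_\omega]\le e^{-\Omega(\sqrt L)}$.*

Assume the Claim, and recall that $\lambda(V_\omega)\le L^{O(1)}$. The contributions to (5) are as follows.

- Points with $p_0(z)<k^{-1-\varepsilon/4}$ contribute at most $k^{-\varepsilon/4}$.
- The event $Z(t)<k^{-\varepsilon/8}$ has probability at most $k^{-\varepsilon/8}$, since $Z$ is the density of the mixture. It contributes at most $L^{O(1)}k^{-\varepsilon/8}$.
- The exceptional events in the Claim contribute at most $L^{O(1)}e^{-\Omega(\sqrt L)}$.
- In all other cases, (H1) gives $p_t(z)\le k^{-\varepsilon/8}$.

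This proves (5).

It remains to prove the Claim. Fix its point $z_1$, and condition on $z_1\in V_\omega$ from now on. Let $\sigma^*$ be the conditional prior, so that $\sigma^*\le k^{1+\varepsilon/4}\sigma$. Write $Z^*=Z^{z_1}$. Let $\pi^*_s$ be the corresponding posterior, and let $g_s\le L^5$ be the boost of the corresponding mixture. Define
$$\tau=\inf\{s:\ \Lambda_\omega(s)/Z^*(s)\ge k^{1-\varepsilon}\}.$$

**Step 3: the case $\tau\le t$.** Under $P_\omega$, the likelihood ratio $Z^*/\Lambda_\omega$ is a nonnegative martingale. At time $\tau$ it is at most $k^{-1+\varepsilon}$. By optional stopping and Markov's inequality,
$$\Pr\big[\tau\le t\ \text{ and }\ Z^*(t)>k^{-1+3\varepsilon/2}\Lambda_\omega(t)\big]\le k^{-\varepsilon/2}.$$
Together with (4), this settles the Claim on the event $\tau\le t$.

**Step 4: located points before $\tau$.** Let $D_s=\{z:g_s(z)\ge k^{-\varepsilon/8}\}$. This set is determined by the arrivals. Since $\lambda(g_s)\le L^{O(1)}$, we have $\lambda(D_s)\le k^{\varepsilon/8}L^{O(1)}$.

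Let $Y_s$ be the measure of the non-heavy pairs in $(V_\omega\cap D_s)^2$. If $s<\tau$, then
$$\pi^*_s(\omega)\le k^{1-\varepsilon}\sigma^*(\omega)\le k^{2-3\varepsilon/4}\sigma(\omega).$$
Condition on the arrivals up to time $s$ and sum over $\omega$. The definition of a heavy pair gives
$$\mathbb E\big[Y_s\mathbf 1\{s<\tau\}\big]\le k^{2-3\varepsilon/4}\cdot k^{-2+\varepsilon/4}\cdot\mathbb E\,\lambda(D_s)^2\le k^{-\varepsilon/4}L^{O(1)}.$$
By Jensen's and Markov's inequalities, except with probability $k^{-\varepsilon/16}L^{O(1)}$,
$$\int_0^{\min(t,\tau)}\sqrt{Y_s}\,ds\le k^{-\varepsilon/16}.\tag{6}$$
For $T\in\mathcal T_\omega$, condition (H2) gives $\lambda(T\cap D_s)^2\le\kappa_T^2\nu_T^2+Y_s$. Hence
$$\lambda(T\cap D_s)-\kappa_T\nu_T\le\sqrt{Y_s}.\tag{7}$$

**Step 5: a potential.** Put $\rho=L^{-1/2}$ and
$$G_s=\ln Z^*(s)+\sum_{T\in\mathcal T_\omega\text{ alive}}\kappa_Tc_T(s).$$
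Then $G_0\le(1-\varepsilon)L$ and $\ln Z^*(s)\le G_s$.

Fix $s$ and $z$. In this step, the remaining sums run over the alive sets of $\mathcal T_\omega$ that contain $z$. Write
$$f=\sum a_T,\qquad H=\sum\kappa_Tc_T,\qquad g=g_s(z),\qquad v=\ln(1+g).$$
Note that $H\le f$, and that $v$ and each $c_T$ are at most $6\ln L$. An arrival of $z$ changes $G$ by $J=v-H$. Under $P_\omega$, the integrand in (F3) is $\lambda(\Xi_s)$, where
$$\Xi_s(z)=(1+f)\frac{e^{\rho J}-1}{\rho}-g+\sum\kappa_Ta_T.$$
We show that, for large $k$,
$$\Xi_s(z)\le\sum\big(\mathbf 1\{z\in D_s\}-\kappa_T\big)\psi(a_T)+L^{-1/5}f.\tag{8}$$

Suppose first that $H\ge\ln^2L$. Then $J\le-\frac12\ln^2L$, so $\Xi_s(z)\le f(1-\frac14\ln^2L)$. Since $\psi(a_T)\le a_Tc_T$, the right side of (8) is at least $-6f\ln L$. Thus (8) holds.

Now suppose that $H<\ln^2L$. Then $(e^{\rho J}-1)/\rho\le J+\rho J^2$. Using $J^2\le v^2+H^2$, $v^2\le2(g-v)$ and $H\le f$, we get
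$$\Xi_s(z)\le\big[fv-(1-2\rho)(g-v)\big]-\Big[(1+f)H-\sum\kappa_Ta_T\Big]+O(\rho f\ln^4L).$$

Outside $D_s$, the first bracket is at most $fg\le fk^{-\varepsilon/8}$. Inside $D_s$, it is at most $\psi(f)+2\rho fv$, because the maximum of $(1+f)\ln(1+g)-g$ over $g$ is $\psi(f)$.

The second bracket equals
$$\sum\kappa_T\psi(a_T)+\sum_{T\ne T'}\kappa_Tc_Ta_{T'},$$
where the last sum is over ordered pairs of list entries. Since $\psi''(a)=1/(1+a)$ is decreasing, adding the terms $a_T$ one at a time gives
$$\psi(f)-\sum\psi(a_T)\le\sum_{\{T,T'\}}\int_0^{a_T}\!\!\int_0^{a_{T'}}\frac{dw'\,dw}{1+w+w'}\le\frac12\sum_{T\ne T'}c_Ta_{T'}.$$
The second inequality holds because each double integral is at most $\min\{c_Ta_{T'},c_{T'}a_T\}$. As $\kappa_T\ge1/2$, these cross terms are absorbed by the second bracket, and (8) follows.

**Step 6: the case $\tau>t$.** Sum (8) against $\lambda$ and use (7). This gives
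$$\lambda(\Xi_s)\le L^{O(1)}\sqrt{Y_s}+L^{-1/5}\lambda(f_{\omega,s}).$$
Moreover,
$$\int_0^{t_1}\lambda(f_{\omega,s})\,ds\le\sum_{T\in\mathcal T_\omega}c_T(t_1)=O(L^{1.1}\ln L).$$
So if $\tau>t$ and (6) holds, then $\int_0^t\lambda(\Xi_s)\,ds\le o(L)$.

By (F3) and Markov's inequality, except with probability $e^{-\varepsilon\sqrt L/4}$,
$$G_t\le G_0+\int_0^t\lambda(\Xi_s)\,ds+\varepsilon L/4.$$
Together these bounds give $\ln Z^*(t)\le(1-\varepsilon/2)L$. This proves the Claim and the lemma. $\square$

## B DISCUSSION AND OTHER FUTURE DIRECTIONS

Several questions remain open.

First, we determine only the order of the complexity when just the non-hidden elements must learn. The same is true if the LocS property itself must hold with high probability for every $K$. There the coefficient of $k^2\ln n$ is at least $C(\theta)$, by Theorem 4.1. It is at most $(1+\theta)/\gamma^*$, by a union bound over $nk$ pairs in the design of Section 3.

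Second, for $\theta<1/3$ our hidden elements decode by exhaustive search. Spatial coupling removes the analogous obstacle in classical GT (Coja-Oghlan et al., 2020), and it may do so here.

Third, Lemma 4.4 uses the fact that only an upper bound on $|K|$ is known. The threshold may be lower when the exact size is given.

Finally, our results do not close the logarithmic gap for deterministic local selectors.
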